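# Energy profiles between stationary points without eigenvector overlaps: the pure spherical 3-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacco, Biroli and Ros computed the typical energy along three families of paths joining two stationary points of the pure spherical 3-spin model. Their derivation passes through the eigenvector overlaps of two correlated spiked matrices and through the joint law of replicated Hessians. We give a short proof that needs neither. It rests on the fact that the Hessian of a cubic is linear in the configuration. All three profiles come out in closed form, including the one previously given by a numerical integral, and the conclusions about barriers follow analytically. The annealed statement is unconditional. The quenched statement is deduced from the published equality of quenched and annealed complexities, a replica result on which the original derivation also relies.

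---

A cold glass relaxes by moving between local minima, and the energy it must reach on the way sets its time scale. It is natural to ask whether the Hessian at a minimum already indicates a good route. Pacco, Biroli and Ros [1] (see also [2, Sec. 4.3]) answered this question for the pure spherical 3-spin model. They bent the geodesic between two stationary points along directions built from the local Hessians, and computed the limiting energy profiles. The softest mode helps only when it is isolated from the rest of the spectrum. A different direction, obtained by applying the Hessian to the tangent of the geodesic, always helps.

Two steps account for most of their derivation. First, the curvature at one point must be evaluated along the softest mode at the other. They expand that mode in an eigenbasis and integrate the overlap functions computed in [3,4]. Second, for the quenched average they repeat the analysis with $n+1$ coupled Hessians and let $n\to0$.

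Here the first step becomes a Gaussian regression: off the plane of the two points, one shifted Hessian is a multiple of the other plus independent noise. The second becomes an entropy inequality: the profile concentrates exponentially, and the relative entropy of the two ensembles is the gap between their complexities.

*The landscape and its stationary points.* The energy density on the unit sphere of $\mathbb R^N$ is $\epsilon(\sigma)=T(\sigma,\sigma,\sigma)$, where $T$ is the centered symmetric Gaussian trilinear form with

$$\mathbb E[T(u_1,u_2,u_3)\,T(v_1,v_2,v_3)]=\frac1{12N}\sum_{\pi\in S_3}\prod_{i=1}^3u_i\cdot v_{\pi(i)}.\tag{1}$$

Thus $\mathbb E[\epsilon(\sigma)\epsilon(\sigma')]=(\sigma\cdot\sigma')^3/(2N)$. A point $\sigma$ is stationary exactly when

$$T(\sigma,\sigma,y)=\epsilon(\sigma)\,\sigma\cdot y\quad\text{for all }y.\tag{2}$$

We consider stationary points $\sigma^0,\sigma^1$ at overlap $\sigma^0\cdot\sigma^1=q\in[0,1)$. Their energies $\epsilon_0,\epsilon_1$ lie in $[\epsilon_{\rm gs},\epsilon_{\rm th}]$, where $\epsilon_{\rm gs}=-1.1716\ldots$ and $\epsilon_{\rm th}=-2/\sqrt3$ [5]. For $a=0,1$ set

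$$x_a=\frac{\epsilon_a}{\epsilon_{\rm th}}\in[1,1.015),\qquad s=\sqrt{1-q^2},\qquad \rho=\frac{1-q^2}{1+q^2},\qquad \kappa_a=\frac{4q(x_{1-a}-qx_a)}{s^2}.$$

In these variables the constrained complexity of [6, Eq. (3)], which counts the points $\sigma^1$ around $\sigma^0$, is

$$\Sigma=\tfrac12\log(1+\rho)+\phi(x_1)-K,\qquad K=\frac{\kappa_0^2}{4}+\frac{(2x_1-q\kappa_0)^2}{3s^2},\tag{3}$$

with $\phi(x)=x^2-x\sqrt{x^2-1}+\log(x+\sqrt{x^2-1})$. We call $\theta=(\epsilon_0,\epsilon_1,q)$ *admissible* if it lies in the above ranges and $\Sigma\ge0$. This is the region studied in [1].

*Paths and averages.* Let $V=\{\sigma^0,\sigma^1\}^\perp$ and $e^a=(q\sigma^a-\sigma^{1-a})/s$. The Riemannian Hessian $\mathcal H^a$ at $\sigma^a$ acts on the tangent space $V\oplus\mathbb Re^a$. Given a unit vector $v\in V$, the paths are

$$\gamma\mapsto\beta\sigma^0+\gamma\sigma^1+f v,\qquad \beta=-q\gamma+\sqrt{1-s^2\gamma^2-f^2},\qquad \gamma\in[0,1].\tag{4}$$

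Here $f=f(\gamma)$ is continuous, vanishes at $0$ and $1$, and keeps $\beta$ real. The geodesic is $f\equiv0$. The directions considered in [1] are normalized projections onto $V$:

- $v^a_{\rm soft}$ comes from the lowest eigenvector of $\mathcal H^a$, signed so that its $e^a$ component is positive;
- $v_{\rm Hess}$ comes from $\mathcal H^0e^0$.

To define the averages, take a product $J_N$ of three intervals shrinking to $\theta$. Let $\mathcal N_0$ count the stationary points $\sigma^0$ with energy in the first interval. Let $\mathcal N_1=\mathcal N_1(\sigma^0)$ count the stationary points $\sigma^1$ for which the pair has parameters in $J_N$. Let $Z$ be the expected number of such pairs. The *annealed* and *quenched* averages of $X=X(T,\sigma^0,\sigma^1)$ are

$$\mathbb E_AX=\frac1Z\,\mathbb E\sum_{\rm pairs}X,\qquad \mathbb E_QX=\frac1{p_N}\,\mathbb E\sum_{\rm pairs}\frac{X}{\mathcal N_0\,\mathcal N_1}.\tag{5}$$

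The second draws the landscape, then $\sigma^0$ uniformly, then $\sigma^1$ uniformly. The normalization $p_N$ is the probability that both draws are possible.

We use one published fact about the quenched ensemble: in the admissible region, quenched and annealed complexities coincide. For $\mathcal N_0$ this is due to Subag [7]. For $\mathcal N_1$ it is Eq. (3) of Ros, Biroli and Cammarota [6] together with the statement following it (see also [8, Sec. II C]). With delta functions replaced by slowly shrinking windows, it reads

$$p_N\to1,\qquad \mathbb E_Q\log(\mathcal N_0\,\mathcal N_1)=\log Z+o(N).\tag{6}$$

Ref. [6] obtains this by the replica method. We do not reprove it, and so we list it as a hypothesis where it is used. The quenched calculation of [1] starts from the same replica solution. Equation (6) concerns only the numbers of points, and [1] points out that it does not a priori make the two profiles agree.

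*The cubic structure and the two Hessians.* Fix two unit vectors at overlap $q$. Let $\mathbb P_\theta$ be the Gaussian law of $T$ given that they are stationary with energies $\epsilon_0,\epsilon_1$. The first lemma is a covariance computation, carried out in Appendix A.

**Lemma 1.** *Under $\mathbb P_\theta$, for any energies and any $|q|<1$,*

$$\mathcal H^a=\sqrt3\,(M^a+2x_a),\qquad M^a=\begin{pmatrix}G^a&m\\ m^{\mathsf T}&-\kappa_a\end{pmatrix},\qquad G^{1-a}=qG^a+sW^a.\tag{7}$$

*For each $a$, the objects $G^a$, $W^a$, $m$ and $\epsilon|_V$ are independent. The first two are GOE matrices on $V$ with off-diagonal variance $1/N$. The vector $m$ is centered Gaussian with covariance $(\rho/N)I$, and $\epsilon|_V$ keeps its unconditioned law. For $v\in V$,*

$$\epsilon(\beta\sigma^0+\gamma\sigma^1+fv)=\epsilon_\parallel-\sqrt3\,s\beta\gamma f\;m\cdot v+\tfrac{\sqrt3}{2}f^2\,v\cdot(\beta G^0+\gamma G^1)v+f^3\epsilon(v),\tag{8}$$

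*where $\epsilon_\parallel=(\beta^3+3q\beta^2\gamma)\epsilon_0+(\gamma^3+3q\gamma^2\beta)\epsilon_1$.*

The last identity in (7) is what removes the eigenvector overlaps. The vector $v^a_{\rm soft}$ is a function of $(G^a,m)$, so it is independent of $W^a$. Only one matrix has to be analyzed.

Write $X_N\Rightarrow X$ if, for every sequence $\theta_N\to\theta$ and every $\delta>0$, there is $c>0$ with $\mathbb P_{\theta_N}(|X_N-X|>\delta)\le e^{-cN}$ for large $N$. Define

$$t_a=\begin{cases}1,&\kappa_a\le2-\rho,\\[4pt] \dfrac{2}{\kappa_a+\sqrt{\kappa_a^2-4(1-\rho)}},&\kappa_a>2-\rho.\end{cases}\tag{9}$$

In the second case $t_a$ is the root in $(0,1)$ of $1/t+(1-\rho)t=\kappa_a$. Appendix B proves the following.

**Lemma 2.** *For $v=v^a_{\rm soft}$,*

$$\lambda_{\min}(M^a)\Rightarrow-t_a-1/t_a,\qquad m\cdot v\Rightarrow-\sqrt{\rho(1-t_a^2)},\qquad v\cdot G^av\Rightarrow-2t_a.$$

The bulk spectrum of $M^a$ is $[-2,2]$, so the softest mode is isolated exactly when $t_a<1$. The next lemma, proved in Appendix D, shows that this never happens at $\sigma^0$.

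**Lemma 3.** *If $\theta$ is admissible, then $t_0=1$ and $0\le\kappa_a<2x_a$ for $a=0,1$.*

*Results.* Put $A=s\sqrt{3\rho}=\sqrt{3(1-q^2)^2/(1+q^2)}$. The three limiting profiles are

$$\epsilon_{v^0_{\rm soft}}=\epsilon_\parallel-\sqrt3\,(\beta+q\gamma)f^2,\tag{10}$$

$$\epsilon_{v^1_{\rm soft}}=\epsilon_\parallel+A\sqrt{1-t_1^2}\;\beta\gamma f-\sqrt3\,t_1(\gamma+q\beta)f^2,\tag{11}$$

$$\epsilon_{v_{\rm Hess}}=\epsilon_\parallel-A\,\beta\gamma f.\tag{12}$$

Equations (10) and (12) appear in this form in [1]. Equation (11) evaluates their remaining formula, as shown in Appendix E.

Let $\Delta_N$ be the maximum of $|\epsilon(\beta\sigma^0+\gamma\sigma^1+fv)-\epsilon_v|$ over the three directions and over $(\beta,\gamma,f)\in[-1,1]^3$. It controls all the paths (4) at once. The *barrier* of a path is the maximum of its limiting profile.

**Theorem.** *Let $\theta$ be admissible.*

1. *$\mathbb E_A\Delta_N\to0$, and $\mathbb P_A(\Delta_N>\delta)$ is exponentially small in $N$ for every $\delta>0$.*
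2. *Given (6), also $\mathbb E_Q\Delta_N\to0$. The quenched and annealed profiles are thus both given by (10)–(12).*
3. *The geodesic has the lowest barrier among the paths along $v^0_{\rm soft}$, and among those along $v^1_{\rm soft}$ when $t_1=1$. A strictly lower barrier exists along $v^1_{\rm soft}$ when $t_1<1$, and along $v_{\rm Hess}$ in all cases.*

*Proof.* We evaluate the coefficients of (8). Each of the three directions is a function of $(G^0,G^1,m)$. Hence $\epsilon(v)$ is centered Gaussian with variance $1/(2N)$, and $\epsilon(v)\Rightarrow0$.

For $v=v_{\rm Hess}=m/|m|$ we have $m\cdot v=|m|\Rightarrow\sqrt\rho$. By independence each $v\cdot G^av$ is centered Gaussian with variance $2/N$. This gives (12).

For $v=v^a_{\rm soft}$, it is $v\cdot W^av$ that is centered Gaussian with variance $2/N$. By (7) and Lemma 2,

$$v\cdot G^{1-a}v=q\,v\cdot G^av+s\,v\cdot W^av\ \Rightarrow\ -2qt_a.\tag{13}$$

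Inserting (13) and Lemma 2 into (8), and using $t_0=1$, gives (10) and (11).

Therefore $\Delta_N\Rightarrow0$. Appendix C carries this over to the two averages, which proves parts 1 and 2. Part 3 is a property of the explicit functions (10)–(12), proved in Appendix D. ∎

*Discussion.* Equation (11) shows why an isolated mode is useful. By Lemma 2, $v^1_{\rm soft}\cdot v_{\rm Hess}\Rightarrow-\sqrt{1-t_1^2}$. The soft mode therefore picks up the linear gain of (12) exactly when it leaves the bulk. Two facts that [1] checks without proof, the absence of an isolated mode at $\sigma^0$ and the global optimality of the geodesic, are proved here in the whole admissible region. The plotted comparisons with $\epsilon_{\rm th}$ in [1] are numerical evaluations of (10)–(12), and we do not repeat them.

The individual tools are known. The cubic expansion is from [1]. The joint law of the two Hessians is in [6,7], and splitting correlated GOE matrices into independent parts is standard there and in [3,4]. Lemma 2 uses the usual secular equation for finite-rank perturbations [9], and the isolated eigenvalue itself was found in [6]. Regularized determinants are treated in [10], and exponentially atypical stationary points are discarded from Kac–Rice sums in, for example, [11]. The passage to the quenched average is a form of the planting argument of [12]. Our contribution is to observe that these tools suffice, through (13) and the entropy bound (17) below, and to obtain the closed form (11) with the barrier statements.

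## Appendix A: The landscape conditioned on two stationary points

We prove Lemma 1. Let $P=\operatorname{span}(\sigma^0,\sigma^1)$. By (1), the restrictions of $T$ to $P^3$, $P^2\times V$, $P\times V^2$ and $V^3$ are uncorrelated, hence independent. By (2), the conditioning is

$$T(\sigma^a,\sigma^a,\sigma^b)=\epsilon_a\,\sigma^a\cdot\sigma^b,\qquad T(\sigma^a,\sigma^a,y)=0\quad(y\in V).\tag{14}$$

It fixes the first restriction, constrains the second, and leaves the other two untouched.

As $y$ runs over an orthonormal basis of $V$, the triples $\big(T(\sigma^0,\sigma^0,y),\,T(\sigma^1,\sigma^1,y),\,T(\sigma^0,\sigma^1,y)\big)$ are independent, each with covariance

$$\frac1{12N}\begin{pmatrix}2&2q^2&2q\\2q^2&2&2q\\2q&2q&1+q^2\end{pmatrix}.$$

Given that the first two entries vanish, the third is centered with variance

$$\frac1{12N}\Big(1+q^2-\frac{4q^2}{1+q^2}\Big)=\frac{s^2\rho}{12N}.$$

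Define on $V$

$$m=-\tfrac{2\sqrt3}{s}\,T(\sigma^0,\sigma^1,\cdot),\qquad G^a=2\sqrt3\,T(\sigma^a,\cdot,\cdot),\qquad W^a=-2\sqrt3\,T(e^a,\cdot,\cdot).$$

Then $m$ has the stated law. Since $\sigma^a$ and $e^a$ are orthonormal, (1) shows that $G^a$ and $W^a$ are independent GOE matrices. The relation $\sigma^{1-a}=q\sigma^a-se^a$ gives $G^{1-a}=qG^a+sW^a$.

On the tangent space, $\mathcal H^a=6T(\sigma^a,\cdot,\cdot)-3\epsilon_a$, and $-3\epsilon_a=2\sqrt3\,x_a$. For $y\in V$, (14) gives

$$T(\sigma^a,e^a,y)=-\frac{T(\sigma^0,\sigma^1,y)}{s},\qquad T(\sigma^a,e^a,e^a)=\frac{q(\epsilon_{1-a}-q\epsilon_a)}{s^2}=-\frac{\kappa_a}{2\sqrt3}.$$

This proves (7). Expanding the cubic and using (14) proves (8). ∎

## Appendix B: The softest mode

We prove Lemma 2, dropping the index $a$. For $z<\lambda_{\min}(G)$ let $R(z)=m\cdot(G-z)^{-1}m$. Both $R$ and $R'(z)=|(G-z)^{-1}m|^2$ are increasing.

Almost surely $m$ is not orthogonal to the lowest eigenvector of $G$. So $z+\kappa+R(z)$ increases from $-\infty$ to $+\infty$ and has a unique zero $\lambda$. Direct multiplication shows that $\big(-(G-\lambda)^{-1}m,\ 1\big)$ is an eigenvector of $M$ with eigenvalue $\lambda$. By interlacing, $\lambda=\lambda_{\min}(M)$. Hence $v=-(G-\lambda)^{-1}m/\sqrt{R'(\lambda)}$, and

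$$m\cdot v=-\frac{R(\lambda)}{\sqrt{R'(\lambda)}},\qquad v\cdot Gv=\lambda+\frac{R(\lambda)}{R'(\lambda)}.\tag{15}$$

We need two textbook facts about the GOE [13]. First, $\lambda_{\min}(G)\Rightarrow-2$. Second, for a unit vector $y$ independent of $G$ and a bounded Lipschitz function $\varphi$,

$$y\cdot\varphi(G)y\ \Rightarrow\ \int_{-2}^2\varphi(x)\frac{\sqrt{4-x^2}}{2\pi}\,dx.$$

Indeed, the means converge by the edge theorem, the semicircle law and rotation invariance. The exponential bounds follow from Gaussian concentration, because both quantities are $O(N^{-1/2})$-Lipschitz in the standard Gaussians that generate $G$.

Take $y=m/|m|$ and use $|m|^2\Rightarrow\rho$. At each fixed $z=-\tau-1/\tau$ with $0<\tau<1$, we obtain

$$R(z)\Rightarrow\rho\tau,\qquad R'(z)\Rightarrow\frac{\rho\tau^2}{1-\tau^2},\qquad z+\kappa+R(z)\Rightarrow\kappa-\frac1\tau-(1-\rho)\tau.$$

The last limit is strictly increasing in $\tau$.

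If $t<1$, it changes sign at $\tau=t$. Bracket $\lambda$ between two fixed values of $z$ and use monotonicity. This gives

$$\lambda\Rightarrow-t-1/t,\qquad R(\lambda)\Rightarrow\rho t,\qquad R'(\lambda)\Rightarrow\frac{\rho t^2}{1-t^2}.$$

Substitution in (15) proves the lemma in this case.

If $t=1$, the last limit is negative for every $\tau<1$. Thus for each fixed $z<-2$ we have $z<\lambda<\lambda_{\min}(G)$ outside an exponentially unlikely event. Letting $\tau\uparrow1$ gives $\lambda\Rightarrow-2$ and $1/R'(\lambda)\Rightarrow0$. Meanwhile $R(\lambda)=-\lambda-\kappa\Rightarrow2-\kappa$. By (15), $m\cdot v\Rightarrow0$ and $v\cdot Gv\Rightarrow-2$. ∎

## Appendix C: Annealed and quenched averages

Let $D_a=|\det(M^a+2x_a)|$ and $D=D_0D_1$. The two Euclidean gradients have a nondegenerate joint Gaussian law when $|q|<1$. The Kac–Rice formula [14] and isotropy therefore give, for rotation-invariant $X\ge0$,

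$$\mathbb E\sum_{\rm pairs}X=\int_{J_N}\omega_N(\theta')\,\mathbb E_{\theta'}[DX]\,d\theta',$$

with a positive weight $\omega_N$ that does not depend on $X$. So $\mathbb E_AX$ is an average of the ratios $\mathbb E_{\theta'}[DX]/\mathbb E_{\theta'}D$ over $\theta'\in J_N$.

### 1. The determinants

We show that, under $\mathbb P_{\theta_N}$ for any sequence $\theta_N\to\theta$,

$$\|D\|_2\le e^{o(N)}\,\mathbb ED.\tag{16}$$

Fix $\eta\in(0,1)$ and put $\ell(y)=\log\max(|y|,\eta)$. Let $Y_a=\operatorname{tr}\ell(M^a+2x_a)\ge\log D_a$. By the Hoffman–Wielandt inequality, $Y_0+Y_1$ is $(C/\eta)$-Lipschitz in the standard Gaussians that generate $G^0,W^0,m$. Gaussian concentration and Jensen's inequality give

$$\|D\|_2\le\exp\big(\mathbb EY_0+\mathbb EY_1+C/\eta^2\big),\qquad \mathbb ED\ge\exp(\mathbb E\log D).$$

Since $\eta$ is arbitrary, it suffices to prove $\mathbb E\log D_a\ge\mathbb EY_a-C\eta N-o(N)$.

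Let $g_i$ be the eigenvalues of $G^a+2x_a$. The Schur complement formula reads

$$D_a=\prod_i|g_i|\cdot\Big|\,2x_a-\kappa_a-\frac\rho N\sum_i\frac{\xi_i^2}{g_i}\Big|,$$

where the $\xi_i$ are independent standard Gaussians, independent of $G^a$. Three estimates finish the argument.

- The matrix $M^a-(G^a\oplus0)$ has bounded expected Frobenius norm. By Hoffman–Wielandt again, $\mathbb EY_a=\mathbb E\sum_i\ell(g_i)+O(\sqrt N/\eta)$.
- The mean number of GOE eigenvalues in any interval $I$ is at most $CN|I|$ [15]. Hence $\mathbb E\sum_i\big(\ell(g_i)-\log|g_i|\big)\le CN\int_{-\eta}^{\eta}\log(\eta/|y|)\,dy=2C\eta N$.
- We have $\inf_b\mathbb E\log|b-\xi_1^2|>-\infty$, because $|b-\xi_1^2|\ge(|\xi_1|-\sqrt{b_+})^2$ and $|\xi_1|$ has a bounded density. Integrating over $\xi_1$ first, the last factor of $D_a$ has expected logarithm at least $\log(\rho/N)-\mathbb E\log|g_1|-C\ge-\log N-C'$.

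This proves (16).

### 2. The annealed profile

Take $X=(1+\Delta_N)\mathbf 1\{\Delta_N>\delta\}$. Choose $\theta_N\in J_N$ at which the ratio $\mathbb E_{\theta'}[DX]/\mathbb E_{\theta'}D$ is at least its average $\mathbb E_AX$. By (8),

$$\Delta_N\le C\Big(1+|m|+\|G^0\|+\|G^1\|+\sum_v|\epsilon(v)|\Big),$$

where the sum is over the three directions. So $\Delta_N$ is bounded in $L^4(\mathbb P_{\theta_N})$. Hölder's inequality, (16) and $\Delta_N\Rightarrow0$ give

$$\mathbb E_AX\le\frac{\|D\|_2}{\mathbb E_{\theta_N}D}\;\|1+\Delta_N\|_4\;\mathbb P_{\theta_N}(\Delta_N>\delta)^{1/4}\le e^{-cN}$$

for large $N$. This proves part 1.

Ref. [1] writes the annealed average at exactly $\theta$ and with the single weight $D_1$. The proof of (16) and the last display hold unchanged with $D=D_1$ and $\theta_N=\theta$, so that version is covered too.

### 3. The quenched profile

By (5), $d\mathbb P_Q/d\mathbb P_A=Z/(p_N\mathcal N_0\mathcal N_1)$. Hence (6) says that the relative entropy is

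$$H=\mathbb E_Q\log\frac{d\mathbb P_Q}{d\mathbb P_A}=\log Z-\mathbb E_Q\log(\mathcal N_0\mathcal N_1)-\log p_N=o(N).$$

Relative entropy can only decrease on restriction to a partition $\{B,B^c\}$. Therefore

$$\mathbb P_Q(B)\,\log\frac1{\mathbb P_A(B)}\le H+\log2.\tag{17}$$

For $B=\{\Delta_N>\delta\}$, part 1 then gives $\mathbb P_Q(B)\le o(N)/(cN)\to0$.

Finally, $\Delta_N\le C(1+\max_\sigma|\epsilon(\sigma)|)$. This maximum is bounded in $L^2$, by the finiteness of the ground-state energy [5] and Gaussian concentration. Under $\mathbb P_Q$ the law of $T$ has density at most $1/p_N$ with respect to its original law. So $\Delta_N$ is uniformly integrable, and $\mathbb E_Q\Delta_N\to0$. This proves part 2. ∎

## Appendix D: Admissible parameters and barriers

### 1. Proof of Lemma 3

Since $\phi(1)=1$ and $\phi'(x)=2(x-\sqrt{x^2-1})\le2$, we have $\phi(x)\le2x-1$ for $x\ge1$.

**No isolated mode at $\sigma^0$.** The function $K$ in (3) is a nonnegative quadratic form in $(x_0,x_1)$, so it lies above its tangent plane at $(1,1)$. At that point

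$$K=\tfrac43-k,\qquad \partial_{x_0}K=-k,\qquad \partial_{x_1}K=\tfrac83-k,\qquad\text{where } k=\frac{8q^3}{3(1+q)^3}.$$

From $2q\le1+q$ we get $k\le\frac13$ and $k\le q(\frac23-k)$. Writing $d_a=x_a-1\ge0$,

$$0\le\Sigma\le S(q)+kd_0-(\tfrac23-k)d_1\le S(q)-(\tfrac23-k)(d_1-qd_0),$$

where $S(q)=\frac12\log\frac2{1+q^2}-\frac13+k$. Now

$$S(1)=0,\qquad S'(q)=-\frac{q(1-q)^4}{(1+q^2)(1+q)^4},$$

so $0\le S(q)\le(1-q)^5/20$. It follows that $d_1-qd_0\le3(1-q)^5/20$. Using $4q(1-q)\le1$,

$$\kappa_0-\frac{4q}{1+q}=\frac{4q(d_1-qd_0)}{s^2}\le\frac{3(1-q)^3}{20(1+q)}<\frac{(1-q)^3}{(1+q)(1+q^2)}=2-\rho-\frac{4q}{1+q}.$$

Thus $\kappa_0<2-\rho$. This gives $t_0=1$ and $\kappa_0<2x_0$.

**The remaining bounds.** The inequality $\kappa_a<2x_a$ is equivalent to

$$2qx_{1-a}<(1+q^2)x_a.\tag{18}$$

Suppose it fails for $a=1$. Then $(1-q)^2x_1\le2q(x_0-x_1)<0.03$, so $q>0.8$. The failure also gives $\kappa_0\le2qx_1$. At fixed $x_1$, $K$ decreases in $\kappa_0$ on that half-line, so $K\ge x_1^2(1+s^2/3)$. Since $q^2>1/2$,

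$$\Sigma\le\frac\rho2+(2x_1-1-x_1^2)-\frac{s^2}3\le\frac{s^2}{2(1+q^2)}-\frac{s^2}{3}<0,$$

a contradiction. So (18) holds for both values of $a$. It implies $qx_{1-a}<x_a$, and hence $\kappa_{1-a}\ge0$. ∎

### 2. Proof of part 3 of the theorem

**Softest mode in the bulk.** Consider (10) at fixed $\gamma$, as a function of $w=\beta+q\gamma\ge0$. By (4), $f^2=1-s^2\gamma^2-w^2$, so $w$ is largest on the geodesic. Differentiation gives

$$\frac{d\epsilon_{v^0_{\rm soft}}}{dw}=-\sqrt3\,\Big[2(x_0-1)w^2+\tfrac12\kappa_0s^2\gamma^2+f^2\Big].$$

By Lemma 3 this is negative whenever $f\ne0$. So at every $\gamma$, any deformation strictly raises the profile.

When $t_1=1$, (11) is (10) with $\beta\leftrightarrow\gamma$ and $0\leftrightarrow1$. The same computation, with $w=\gamma+q\beta\ge0$ and $\kappa_1\ge0$, shows that the geodesic minimizes the profile at each fixed $\beta\in[0,1]$. By continuity every path takes all these values of $\beta$. Its barrier is therefore at least that of the geodesic.

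**Isolated mode, and the direction $v_{\rm Hess}$.** At $\sigma^a$, the geodesic profile has zero first derivative in arclength. Its second derivative there is $e^a\cdot\mathcal H^ae^a=\sqrt3(2x_a-\kappa_a)$, which is positive by Lemma 3. Its maximizers therefore form a compact subset of $0<\gamma<1$.

Choose a continuous $b(\gamma)\ge0$ that is positive on this set and has compact support in $(0,1)$. On that support $\beta\gamma$ is bounded below by a positive constant, and a small deformation changes $\beta$ by $O(f^2)$. The profile thus changes by $L\beta\gamma f+O(f^2)$, where $L=-A$ in (12) and $L=A\sqrt{1-t_1^2}$ in (11).

In the cases considered $L\ne0$. For small $\eta>0$, the choice $f=-\eta L\,b$ strictly lowers the profile wherever $b>0$ and leaves it unchanged elsewhere. Hence it strictly lowers the barrier. ∎

## Appendix E: Comparison with the overlap formula

Let $t=t_1<1$. In [1] the shifted Hessians are normalized as $\sqrt6\,M^a$. By Lemma 1 and Appendix B, their corner entries, their isolated eigenvalue and the squared $e^1$ component of its eigenvector are

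$$\mu_a=-\sqrt6\,\kappa_a,\qquad \lambda=-\sqrt6\,(t+1/t),\qquad u=\frac{1-t^2}{1-t^2+\rho t^2}.$$

Appendix H of [1] gives the profile along $v^1_{\rm soft}$ as

$$\epsilon_\parallel+\beta\gamma f\,s\sqrt{\frac{u}{2(1-u)}}\,(\mu_1-\lambda)+\frac{f^2}{2\sqrt2\,(1-u)}\Big\{\gamma\,[\lambda+u\mu_1-2u\lambda]+\beta\,[\chi-u\mu_0-2u(\lambda-\mu_1)]\Big\}.\tag{19}$$

Here $\chi$ is the limit of $\sqrt6\,\psi\cdot M^0\psi$, where $\psi=(\sqrt{1-u}\;v^1_{\rm soft},\sqrt u)$ is the lowest eigenvector of $M^1$. This is the quantity that [1] expresses as an integral of the overlap function.

Expanding $\psi\cdot M^0\psi$ in blocks, and using (13) and the last row of the eigenvalue equation for $\psi$, gives

$$\chi=-2\sqrt6\,qt\,(1-u)+2u(\lambda-\mu_1)+u\mu_0.$$

Moreover $\mu_1-\lambda=\sqrt6\,\rho t$ and $u/(1-u)=(1-t^2)/(\rho t^2)$. The coefficients of $\beta\gamma f$, $\gamma f^2$ and $\beta f^2$ in (19) are therefore $A\sqrt{1-t^2}$, $-\sqrt3\,t$ and $-\sqrt3\,qt$. This is exactly (11).
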